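# Sublogarithmic Additive Error for Bin Covering with Polynomially Bounded Sizes or Many Tiny Items

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bin covering asks for a partition of a list of items into as many sets as possible that each meet a demand $B$. Csirik, Johnson and Kenyon gave an asymptotic approximation scheme for it, and asked whether it admits an additive guarantee like that of Karmarkar and Karp for bin packing. We show that in two settings the error can be made smaller than logarithmic. We present (1) an algorithm for integer sizes that covers $OPT-O(\min\{\log OPT,\ \log B/\sqrt{\log\log B}\})$ bins, so that its error is $o(\log OPT)$ whenever $B$ is polynomial in $OPT$, and (2) an algorithm that, with no restriction on $B$, distributes the items among at least $OPT$ bins whose deficits sum to $O(B\sqrt{\log OPT})$. The latter covers $OPT-O(\sqrt{\log OPT})$ bins when items of size at most $B/OPT$ make up a constant fraction of the total size. Both algorithms are randomized and run in expected polynomial time.

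## 1 Introduction

An instance of *bin covering* consists of a demand $B$ and a list $X$ of $n$ items with sizes in $\{1,\dots,B-1\}$. The numbers are written in binary, so every rational instance can be put in this form. A bin is *covered* if the items assigned to it have total size at least $B$, and the goal is to cover as many bins as possible.

Let $OPT(X)$ be the optimum, $A(X)$ the number of bins covered by an algorithm $A$, and $s(X)$ the total size of the items. We call a randomized algorithm *efficient* if its guarantee always holds and its expected running time is polynomial in $n$ and $\log B$. We use two measures of quality.

Additive Error:
$$OPT(X)-A(X)$$

Total Shortfall of bins filled to levels $f_1,\dots,f_m$:
$$\sum_{j=1}^m\max\{0,\,1-f_j/B\}$$

The first algorithms for the problem had asymptotic ratios up to $3/4$ [1]. Csirik, Johnson and Kenyon [4] gave an asymptotic approximation scheme, and Jansen and Solis-Oba [12] gave a fully polynomial one. The latter is the best published guarantee we know of. Bin packing has long had stronger results: additive error $O(\log^2 OPT)$ by Karmarkar and Karp [13], improved by Rothvoss [17] and then to $O(\log OPT)$ by Hoberg and Rothvoss [10]. Whether covering has an algorithm of the Karmarkar-Karp type was left open in [4]. On the negative side, Ripatti [16] recently showed that for unrestricted $B$ the configuration LP of either problem can have additive gap $\Omega(\sqrt{\log n/\log\log n})$.

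The logarithm is a natural barrier. Choosing bins from the support of a fractional solution leads to the discrepancy of three permutations [5], which can be $\Omega(\log n)$ [15]. Our main result passes this barrier when the sizes are polynomially bounded.

THEOREM 1.1. *There is an efficient algorithm $A$ such that for all lists $X$,*
$$A(X)\ \ge\ OPT(X)-O\left(\min\left\{\log OPT(X),\ \frac{\log B}{\sqrt{\log\log B}}\right\}\right).$$

(Logarithms are to base 2, and inside $O(\cdot)$ are taken to be at least 1.) The first term falls out of the preliminary reductions of Section 2. Our concern is the second, which does not depend on the number of items, and is $O(\log OPT/\sqrt{\log\log OPT})$ when $B\le OPT^{O(1)}$.

The algorithm is given in Section 3. It rounds the LP at random, and then repairs the chosen bins by asking for a smaller item in one position and a correspondingly larger one in another. Random rounding does badly at only a very small fraction of the size thresholds. The main work, in Section 4, is to show that the dual solutions that could obstruct a repair are all close to a single distribution, and so are unlikely to notice those thresholds.

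The constants in Theorem 1.1 are enormous, and its second term is of no help when $B$ is exponential in $n$. Our other result is much simpler and does not depend on $B$. It is proved in Section 5.

THEOREM 1.2. *There are efficient algorithms that*

1. *distribute any list $X$ among at least $OPT(X)$ bins with total shortfall $O(\sqrt{\log OPT(X)})$;*
2. *cover $OPT(X)-O(\varphi^{-1}\sqrt{\log OPT(X)})$ bins, provided that the items of size at most $B/OPT(X)$ have total size at least $\varphi\, s(X)$, where $\varphi>0$.*

Thus tiny items, which were the main obstacle in [4], become an advantage when there are enough of them.

## 2 Rounding Fractional Plans

A *pattern* is a multiset of integers, called *slots*, with sum at least $B$. A *plan* $x$ gives nonnegative weights to finitely many patterns, and each slot inherits the weight of its pattern. Let $|x|$ be the total weight of the patterns, and $N_x(t)$ the total weight of the slots larger than $t$. Similarly, $N_X(t)$ is the number of items larger than $t$. The plan *fits* $X$ if $N_x(t)\le N_X(t)$ for all real $t$. It is *proper* if every pattern has between 2 and $n$ slots, all positive, with sum less than $2B$.

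OBSERVATION 2.1. *If a plan $z$ has integer weights and $N_z\le N_X+K$ for an integer $K\ge0$, then we can cover $|z|-K$ bins.*

**Proof.** Set aside the $K$ largest slots. The $j$th largest remaining slot is at most the $j$th largest item, so all but $K$ patterns can be filled. ■

OBSERVATION 2.2. *In polynomial time we can find a proper plan $x$ with $OPT(X)-1\le|x|\le 2OPT(X)+1$, in which the slots of each size weigh at most the number of items of that size.*

**Proof.** The configuration LP has a variable for each minimal set of items that covers a bin, and uses each item at most once. It is a packing LP whose pricing problem, minimum knapsack, has a fully polynomial approximation scheme. It can therefore be solved within a factor $1-1/n$ in polynomial time by standard methods [7]. The upper bound holds because Next Fit shows $s(X)<(2OPT(X)+1)B$. ■

We shall often use the following *basic step*. Given a point $x$ of a unit cube and $r$ linear forms, consider the polytope of points of the cube at which the forms take the same values as at $x$. Write $x$ as a convex combination of its vertices [9], and choose a vertex $x'$ with the corresponding probability. Then $E[x']=x$. No nonzero change of the fractional coordinates of $x'$ preserves all the forms, so there are at most $r$ such coordinates.

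The next lemma is a randomized version of the usual halving argument for permutations [3, 5]. For square-root bounds on their average discrepancy, see [6].

LEMMA 2.3. *Suppose objects have nonnegative weights with total $m$, and each carries at most $k$ points of an ordered set. In polynomial time we can randomly round the weights to nonnegative integers, changing the total by $O(1)$, so that the change $\Delta$ in the weight of the points in any given interval satisfies*
$$|\Delta|=O(k\log m),\qquad E|\Delta|=O(k\sqrt{\log m}).$$

**Proof.** Set aside the integer parts. While the remaining weight $m'$ exceeds 8, cut the sorted points into at most $m'/4+1$ consecutive groups of weight at most $4k+1$. Take a basic step that preserves the group weights and the total weight, and again set aside the integer parts. At most $m'/4+2\le m'/2$ weight remains. At the end, discard what is left. The weight of an interval thus undergoes $O(\log m)$ martingale steps of size $O(k)$, and one last change of size $O(k)$. ■

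Several ordered sets can be treated at once by concatenating them.

We next shorten the patterns. Gluing items together is the device of [17, 10]. We pay for it as in [4], by giving up a few bins that are rich in large items.

LEMMA 2.4. *Let $k\ge18$, and let $x$ be a proper plan of weight $m$ that fits $X$. In polynomial time we can merge disjoint sets of items to form a list $X'$, and find a proper plan $x'$ that fits $X'$, has at most $k$ slots per pattern, and has weight at least $m-O(\log(km)/k)$. The plan $x'$ arises from $x$ by merging slots and lowering weights.*

**Proof.** Suppose the longest pattern has $K>k$ slots, and let $p=\lceil K/4\rceil$. Call a pattern *long* if it has more than $3p$ slots. In each long pattern, arrange the $2p$ smallest slots in pairs, and call the largest of them the *key*. Let $\Delta=O(\log(pm))$ be an integer bounding the error in Lemma 2.3 for total weight at most $pm$ and three points per object.

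Delete weight $3\Delta/p$ from the long patterns, largest keys first. If any long pattern remains, let $\tau$ be the largest remaining key. The deleted slots of size at least $\tau$ weigh at least $3\Delta$. Apply Lemma 2.3 to the remaining pairs, placing the two slots of a pair on one line and their sum on another. Then add $\Delta$ pairs $(\tau,\tau)$.

Let $Z$ be the multiset of slots in the resulting integral pairs, and let $N_0$ count the weight of the unpaired slots of the remaining plan. Then $N_Z+N_0\le N_X$. Indeed, $N_Z$ vanishes from $\tau$ on, and below $\tau$ it exceeds the count for the fractional pairs by at most $3\Delta$. By integrality, $N_Z+\lceil N_0\rceil\le N_X$. Matching in sorted order therefore supplies items for $Z$ and leaves a list that the unpaired slots fit.

Merge the two items of each integral pair, and the two slots of each fractional pair. The new plan fits the new list, since all pair sums are at most $2\tau$ and the $\Delta$ added pairs make up for the rounding error in the sums.

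Patterns now have at most $3p\le7K/8$ slots. Repeat until the bound $k$ is reached. The losses $O(\log(Km)/K)$ sum to the stated amount. ■

Applying Observation 2.2, Lemma 2.4 with $k=18$, Lemma 2.3 and Observation 2.1 in turn gives error $O(\log OPT(X))$. This is the first term in Theorem 1.1.

For the second term we need to know that two orders are much cheaper than three. Knuth's *two-way rounding* theorem [14] says that numbers in $[0,1]$ can be rounded to 0 or 1, by a network flow computation, so that all prefix sums in two given orders change by less than 1. We shall also need a version with side constraints. As with budgeted matchings [8, 2], the difficulty lies in long alternating paths.

LEMMA 2.5. *Suppose objects have nonnegative weights $x$ with total $m$, and we are given two orders on the objects, $r\ge1$ linear forms with polynomially bounded integer coefficients, and an integer $q\ge2$. In polynomial time we can sample $x'\ge0$ such that*

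1. *$E[x']=x$, and the total weight and the forms are preserved;*
2. *every prefix sum in either order changes by $O(1)$;*
3. *$x'$ has $O(m/q+q^2r)$ non-integer coordinates.*

**Proof.** By adding a dummy object and a form that fixes its weight, assume that $m$ is an integer. As in [18], lay the weights end to end in each order and cut at the integers. The objects split into edges of a bipartite multigraph whose vertices are the unit intervals. Every vertex has weight 1. Divide each side into *blocks* of $q$ consecutive vertices, the last possibly smaller.

To *settle* the graph, take a basic step that preserves the forms and the vertex weights, and then set aside integral edges and isolated vertices. Vertex weights are always integers, so afterwards all degrees are at least 2. The *excess*, meaning the number of edges minus the number of vertices, lies in $[0,r]$.

The edges now decompose into *threads*: maximal trails whose inner vertices have degree 2. A cycle component is a thread with an arbitrary endpoint. At most $3r$ threads end at vertices of higher degree. At most $r$ are cycle components, since each of these gives an independent direction that preserves vertex weights. The weights along a thread alternate between $\alpha$ and $1-\alpha$ for some $\alpha$. Hence in a later settling the thread disappears entirely or not at all.

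Call a vertex *deep* if it has at least $q^2$ edges of its thread on each side. Settle once, and then repeat the following as long as possible. Find an unused block with two deep vertices that lie on different threads, or at least $q^2$ edges apart on the same thread. Identify the two vertices, mark the block used, and settle.

An identification raises the excess by 1, and the disappearance of a thread lowers it by at most 1. The number of threads with fewer than $q^2$ edges never increases, so at most $4r$ of these disappear. At most $(2m+r)/q^2$ longer threads disappear. Thus $O(m/q^2+r)$ blocks are used.

When the process stops, the deep vertices of any unused block lie on one thread, fewer than $q^2$ edges apart. Walk along each thread. On reaching a deep vertex of an unused block, collect the edges up to the last deep vertex of that block into a (possibly empty) *loop*, pass over one more edge, and continue. An edge outside the loops starts at a vertex that is not deep, or lies in a used block, or is the last deep vertex of its block. There are $O(q^2r+m/q)$ such edges.

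A loop has even length. So changing its parameter $\alpha$ preserves the weight of each inner vertex and the combined weight of the two ends. A basic step on these parameters that preserves the forms leaves at most $r$ loops fractional. Adding up the edges of each object gives $x'$, and proves 1 and 3.

Finally, every block has kept its total weight, and all but at most two of its original vertices still have weight 1. This proves 2. ■

## 3 A Sublogarithmic Algorithm

The outline is as follows. Each round of the algorithm reduces the number of fractional patterns by a large factor $W$, so there are only $O(\log B/\log W)$ rounds. In each pattern, the two slots lying in the sparsest parts of the size range are called "leaders," and Lemma 2.5 keeps their error constant per round. The other slots, the "followers," suffer larger errors of mean zero. We repair these at the end by moving size from one slot of a bin to another. All moves of one length can be rounded at constant cost, and we allow only lengths that are powers of $W$.

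### 3.1 The algorithm

We may assume that $B$ exceeds a large constant, since otherwise it suffices to discard the fractional patterns left by the basic step in Step 1. Put
$$\lambda=\lceil\log B\rceil,\qquad W=2^{\lfloor\sqrt{\log\lambda}/2000\rfloor},\qquad \Gamma=W^{2W^6},\qquad h=\lceil\log_W 2B\rceil .$$
Note that $\log\lambda=o(W)$, while every fixed power of $W$ is $\lambda^{o(1)}$.

1. **Preparing the plan.** Take the plan of Observation 2.2. Apply a basic step that preserves its total weight and the weight of each slot size. Fill the patterns of weight 1 with items of exactly the right sizes, and remove them. At most $B$ patterns remain. Apply Lemma 2.4 with $k=W$, and call the resulting plan $x$.

2. **Selecting bins.** Perform rounds $s=0,1,\dots$ as long as $U_s=B/W^s$ is at least $\Gamma$. The rounds are divided into *epochs* of $W^6$ rounds. A pattern is *live* while its weight is positive. In each of the divisions here, the last part may be smaller than the others.

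   (a) **Starting an epoch.** Sort the slots of the live patterns in decreasing order, and cut them into *classes* of $\Gamma$ slots. The *span* of a class $I$ is $[\min I,\max I)$, and its *length* is that of its span. In each pattern, name as first and second *leader* two slots whose classes are longest. The other slots are *followers*.

   Cut the followers of each class, in order, into *groups* of weight in $[W^5,W^5+1)$. A group is *held* as long as the earlier groups of its class have supplied fewer than $\lambda^{10}$ slots to bins selected in this epoch.

   (b) **Performing a round.** Cut the sorted list of all live followers into *runs* of current weight in $[W^5,W^5+1)$. Apply Lemma 2.5 to the live patterns, ordered by first leader and by second leader, with $q=CW$ for a large constant $C$. The forms are the weight of each run, of each held group, and of the followers in each class. If a pattern receives weight $x'_j$, select $\lfloor x'_j\rfloor$ copies of it as *bins*, and keep the fractional part as its weight.

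   (c) **Finishing.** After the last round, round the remaining weights by Lemma 2.3. Let $z$ be the plan formed by all the selected bins, and put $D=N_z-N_x$.

3. **Moving size within bins.** A *move* $\omega$ consists of a bin, two different slots $y,y'$ of that bin, and a length $\ell=W^i$ with $0\le i\le h$. It replaces $y$ by $y-\ell$ and $y'$ by $y'+\ell$. (Slots may become nonpositive.) This lowers $N_z$ by 1 on $\omega^-=[y-\ell,y)$ and raises it by 1 on $\omega^+=[y',y'+\ell)$.

   (a) **Choosing fractional moves.** Minimize $K$ subject to $0\le u_\omega\le\lambda^{-5}$ and, for all $t$,
   $$D(t)+(1+1/\lambda)\sum_{\omega:\,t\in\omega^+}u_\omega-(1-1/\lambda)\sum_{\omega:\,t\in\omega^-}u_\omega\ \le\ K. \tag{3.1}$$

   (b) **Rounding the moves.** A bin has at most $W^2(h+1)\le\lambda^2$ moves. Independently for each bin, retain at most one of them, each with probability $\lambda^{-2}$, and multiply its weight by $\lambda^2$. For each length, apply two-way rounding to the retained moves, ordered by $y$ and by $y'$. Perform the moves that are rounded to 1.

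4. **Assigning the items.** Apply Observation 2.1.

### 3.2 The analysis

THEOREM 3.1. *With probability $1-o(1)$ as $B\to\infty$, the algorithm covers all but $O(\lambda/\log W)$ of the weight of the plan of Observation 2.2.*

Success can be checked, and the algorithm repeated if necessary. So this gives the second term of Theorem 1.1.

**Running time.** The left side of (3.1) is a step function of $t$ with polynomially many breakpoints, so the LP has polynomial size. There are polynomially many basic steps. Their forms have polynomially bounded integer coefficients, so each lengthens the common denominator of the weights by polynomially many bits.

**Correctness.** Step 1 loses weight $O(\lambda/W)$, and Step 2 loses $O(1)$. It remains to bound the error passed to Observation 2.1.

OBSERVATION 3.2. *After $s$ rounds, at most $U_s$ patterns are live.*

**Proof.** We use induction. In round $s$ the live slots weigh at most $WU_s$, so there are $O(U_s/W^4)$ runs. The number of classes is at most $W^{W^6+1}U_s/\Gamma+1$, which is $O(U_s/(W^4\lambda^{10}))$ because $U_s\ge\Gamma$.

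In a class, all held groups but the last still have weight at least $W^5$ if we count the slots they have supplied in this epoch, and together they have supplied fewer than $\lambda^{10}$. So there are $O(U_s/W^4)$ held groups. Lemma 2.5 therefore leaves $O(U_s/(CW)+C^2U_s/W^2)\le U_s/W$ live patterns. ■

Say that a class $I$ *activates* a threshold $t$ in its span if, by the end of its epoch, the followers in $I$ that are larger than $t$ have supplied at least $\lambda^{10}$ slots to bins selected in that epoch.

There are $S\le\lambda/\log W$ rounds. Divide the epochs into at most $W^6$ consecutive *eras*, each of $O(S/W^6+W^6)$ rounds. Let $\Theta_e$ be the set of thresholds first activated in era $e$. The *follower change* at $t$ in a round is the change in the weight, live or selected, of the followers larger than $t$. Let $F_e(t)$ be the sum of these changes over the rounds after era $e$. Because the runs are preserved, $F_e(t)$ is a sum of martingale differences bounded by $W^5+1$. In particular $|F_e|\le\lambda W^5$.

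LEMMA 3.3. *We have $D(t)=F_e(t)+O(\lambda/\log W)$ for $t\in\Theta_e$, and $D(t)=O(\lambda/\log W)$ if $t$ is never activated.*

**Proof.** The leaders contribute $O(1)$ per round, and Step 2c contributes $O(W\log\Gamma)$.

Consider an epoch in which $t$ is not activated. The followers larger than $t$ consist of all followers of some classes, and possibly part of one more class, whose span then contains $t$. That part consists of whole groups and a portion of one more group. All of these groups are held throughout the epoch. So the follower changes of the epoch sum to at most $W^5+1$ in absolute value, and all such epochs together contribute $O(S/W+W^5)$.

For $t\in\Theta_e$, the rounds of era $e$ itself contribute $O(S/W+W^{11})$. ■

LEMMA 3.4. *With probability $1-o(1)$, the plan $z'$ produced by Step 3 satisfies $N_{z'}\le N_x+K+O(h)$.*

**Proof.** After the random retention, each of the two sums in (3.1) is a sum of independent variables in $[0,\lambda^{-3}]$, with its original value $m$ as mean. By Bernstein's inequality it deviates by more than $m/\lambda+1$ with probability at most $2\exp(-\lambda^2/3)$. Only $O(WB)$ integers $t$ matter, so with probability $1-o(1)$ no such deviation occurs.

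Among the moves of one length, those with $t\in\omega^-$ form an interval in the order by $y$, and those with $t\in\omega^+$ form an interval in the order by $y'$. So two-way rounding adds at most 4 per length. ■

We bound $K$ by duality. Consider probability measures $\mu$ on $[-W^h,\,2B+W^h+1)$ whose density is constant between consecutive integers. The *gain* of a move is
$$g_\omega(\mu)=\big((1-1/\lambda)\mu(\omega^-)-(1+1/\lambda)\mu(\omega^+)\big)_+ ,$$
where $(\cdot)_+$ denotes the positive part. LP duality gives
$$K=\max_\mu\Big(\int D\,d\mu-\lambda^{-5}\sum_\omega g_\omega(\mu)\Big).$$

Call $\mu$ *stable for era $e$* if the gains of the moves of all bins selected by the end of era $e$ sum to at most $\lambda^7$. Since $K\ge0$ and $|D|\le\lambda^2$, the maximizing $\mu$ is stable for every era. It also satisfies $K\le\int D\,d\mu$.

For a class $I$ of era $e$, let $I^*$ be the set of thresholds that $I$ is the first to activate. These sets partition $\Theta_e$. Cut each $I^*$ at the sizes of the slots in $I$, obtaining at most $\Gamma$ *pieces*. Any slot that is live later and lies strictly inside the span of $I$ belongs to $I$. Hence $F_e$ is constant on each piece. The key lemma, proved in Section 4, is the following.

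LEMMA 3.5. *Let $H=\lambda/W^{13}$. If $\Theta_e$ is nonempty, there is a probability distribution $\sigma$ on its pieces, determined by the history up to the end of era $e$, such that every $\mu$ stable for era $e$ satisfies*
$$\sum_{\text{pieces }Q}\big(\mu(Q)-\exp(H)\,\sigma(Q)\big)_+\ \le\ W^{-12}. \tag{3.2}$$

Condition on that history, and call a piece *high* if $F_e>\lambda/W$ on it. By Azuma's inequality, a given piece is high with probability at most $\exp(-\lambda/(8W^{12}))$. By Markov's inequality, with probability $1-o(1)$ the high pieces of every era have $\sigma$-measure at most $\exp(-\lambda/(16W^{12}))$. Then (3.2) shows that they have measure at most $2W^{-12}$ under every stable $\mu$. Lemma 3.3 now gives
$$K\ \le\ O(\lambda/\log W)+\lambda/W+W^6\cdot2W^{-12}\cdot\lambda W^5\ =\ O(\lambda/\log W).$$
Together with Lemma 3.4 and Observation 2.1, this proves Theorem 3.1. ■

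## 4 The Structure of Stable Measures

We now prove Lemma 3.5. The idea is that near an activated threshold, and at most scales, a mixture of stable measures looks either like a single point or like the uniform distribution, and that in both cases its components look the same as it does. A dichotomy of this kind, obtained by averaging entropy over scales, appears in Hochman's work on self-similar measures [11]. We use none of his results.

### 4.1 Reduction to a single scale

Fix the era and its history. The stable measures form a polytope, and the left side of (3.2) is convex in each of $\mu$ and $\sigma$. By the minimax theorem it suffices to consider a *random* stable $\mu$ that takes finitely many values, and to find a $\sigma$ for which (3.2) holds on average.

Write $E_\mu$ for the average over $\mu$, with all else fixed and with no conditioning. Put $\bar\mu=E_\mu\,\mu$ and $\rho(J)=\mu(J)/\bar\mu(J)$. Choose any $\sigma$ with $\sigma(Q)\ge\bar\mu(Q)$ for all pieces.

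Take nested grids with a common random integer offset, uniform modulo $W^h$. The *cells* of level $i$ are half-open intervals of length $W^i$, for $0\le i\le h$. The *level* $i(I)$ of a class is the least $i\ge0$ such that $W^i$ is at least its length. Subdivide the pieces of $I^*$ by the cells of level $i(I)$.

Draw $\mu$, and then draw $t$ from $\mu$, so that $t$ has distribution $\bar\mu$. Let $C_i$ be the level-$i$ cell containing $t$, and $Q'$ the subdivided piece containing $t$, if there is one. The average of the left side of (3.2) is at most
$$\Pr\big[t\in\Theta_e\ \text{ and }\ \ln\rho(Q')>H\big]. \tag{4.1}$$

We use the parameters
$$\delta=W^{-240},\qquad M=\lambda^3\Gamma,\qquad r^*=\lfloor\sqrt\lambda\rfloor,\qquad\Lambda=\lfloor\lambda/W^{15}\rfloor .$$
Note that $1/\delta=\lambda^{o(1)}$ and $\ln M=O(W^7)$. Since the spans of one epoch are disjoint, we also have:

OBSERVATION 4.1. *An interval of length $W^i$ meets the closed spans of at most $W+2$ classes of one epoch that are longer than $W^{i-1}$.*

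Call level $i$ *bad* if $\rho(C_i)>(1+\delta^{1/8})\rho(C_{i+1})$.

LEMMA 4.2. *Let $i$ be uniform in $\{i_0,\dots,i_0+\Lambda-1\}$, where $2r^*\le i_0\le h-\Lambda-240$. The probability that level $i$ is bad and $t\in I^*$ for a class with $i(I)\le i_0-2r^*$ is $O(W^2\delta^{1/8})=O(W^{-28})$.*

Let us first see that this bounds (4.1). Divide the levels into ranges of $\Lambda$ consecutive levels. For $t\in I^*$, the lemma applies to all but $O(\Lambda)$ of the levels from $i(I)$ to $h-1$. By Markov's inequality, only $O(\Lambda)$ of these levels are bad, except with probability $O(W^{-13})$.

The following also hold, except with probability $O(1/\lambda)$.

- $\bar\mu(C_i)\ge\bar\mu(C_{i+1})/(W\lambda^2)$ for all $i$, since a cell has $W$ children.
- $\bar\mu(C_h)\ge\lambda^{-2}$, since the support of $\bar\mu$ meets $O(1)$ cells of level $h$.
- $\bar\mu(Q')\ge\bar\mu(C_{i(I)})/(M\lambda^2)$, since by Observation 4.1 a level-$i$ cell meets at most $M$ pieces of classes of level $i$.

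In particular, even a bad level multiplies $\rho$ by at most $W\lambda^2$. Thus
$$\ln\rho(Q')\ \le\ h\delta^{1/8}+O(\Lambda\ln\lambda)+O(\ln M)\ <\ H .$$
So (4.1) is $O(W^{-13})$, and Lemma 3.5 follows.

### 4.2 The proof of Lemma 4.2

**Choosing a triple.** Suppose $t\in I^*$ with $i(I)\le i_0-2r^*$, and put $w=\bar\mu(I^*)$. Choose $a$ uniformly among the $\lambda^{10}$ largest slots that the followers in $I$ supplied to bins in their epoch. Let $b$ and $c$ be the leaders of the same bin. By the definition of activation, $I^*\subseteq[a-W^{i(I)},a)$.

Let $G$ be the $E_\mu$-average of the total gain of the moves of this bin. A bin has at most $W$ followers, so $G/w$ has expectation at most $W\lambda^7/\lambda^{10}\le\lambda^{-2}$. Discard the triple if $G>w/\lambda$, which has probability at most $1/\lambda$. From now on, all events about the triple include the condition that one was chosen and kept. An event is *rare* if it has probability $O(\delta)$.

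For a move length $\ell$, write
$$L^\mu(y)=\mu[y-\ell,y),\qquad R^\mu(y)=\mu[y,y+\ell),$$
and write $L,R$ for the same quantities under $\bar\mu$. For any two different slots $y,y'$ of the triple and any move length, the bound on $G$ gives
$$L(y)-R(y')\ \le\ E_\mu\big(L^\mu(y)-R^\mu(y')\big)_+\ \le\ \frac{w+L(y)+R(y')}{\lambda}. \tag{4.2}$$

For $\ell=W^{i(I)}$ we have $L(a)\ge w$, and hence $R(b),R(c)\ge w/2$. Put $t_a=t$. For $y\in\{b,c\}$, draw $t_y$ from $\bar\mu$ conditioned on the shortest interval of mass $w/2$ that starts at $y$. Thus $|t_y-y|\le W^{i(I)}$ for all three slots. By the random offset, $y$ and $t_y$ share their cells at all levels from $i-r^*$ up, except with probability $O(W^{-r^*})$.

Let $\nu$ be the sum of the three subprobability distributions of $a,b,c$, and $\nu'$ the corresponding sum for $t_a,t_b,t_c$. Neither depends on $i$ or on the grid. We claim that
$$\nu'\le M\bar\mu . \tag{4.3}$$
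The point $t_a$ contributes density at most 1. Each possible triple contributes density $2\lambda^{-10}$ on each of two intervals. Such an interval has length at most $W^{i(I)}$ and starts at a leader, whose class is longer than $W^{i(I)-1}$. A round selects $O(1)$ copies of any pattern, by part 2 of Lemma 2.5. So by Observation 4.1, for each round and each value of $i(I)$, a point lies in $O(W^2\Gamma)$ of these intervals. This proves (4.3).

**Regular nodes.** A *node* is a cell of level $i+240$, and so contains $1/\delta$ cells of level $i$. Let $\bar\mu_v$ and $\nu_v$ denote $\bar\mu$ and $\nu$ restricted to a node $v$ and normalized to mass 1. Call $v$ *balanced* if $\nu(v)$ and $\bar\mu(v)$ are positive and
$$\sum_C\big|\nu(C)-\nu'(v)\bar\mu_v(C)\big|\ \le\ \lambda^{-1/10}\nu(v),$$
where $C$ ranges over the cells $r^*$ levels below $v$. In a balanced node, $\nu_v$ and $\bar\mu_v$ differ by $O(\lambda^{-1/10})$ on every union of such cells.

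CLAIM 4.2.1. *It is rare for a slot of the triple to lie in an unbalanced node.*

**Proof of Claim.** Let $p_j$ equal $\nu'(C)/\bar\mu(C)$ on each level-$j$ cell $C$, and let $\Phi_j=\int p_j\ln p_j\,d\bar\mu$. By convexity and (4.3), $\Phi_j$ is nonincreasing in $j$ and lies in $[-1,3\ln M]$. Pinsker's inequality gives
$$\Big(\int|p_{j-r^*}-p_j|\,d\bar\mu\Big)^2\le6(\Phi_{j-r^*}-\Phi_j).$$
The right sides sum over $j$ to $O(r^*\ln M)$. So for $j=i+240$ the integral has expectation $O(\sqrt{r^*\ln M/\Lambda})=\lambda^{-1/4+o(1)}$. Replacing $\nu'$ by $\nu$ on the small cells adds $O(W^{-r^*})$. The expected $\nu$-mass of the unbalanced nodes is at most $\lambda^{1/10}$ times the total, which is $O(\delta)$. ■

The *depth* of a node $v$ is the least $r\le r^*$ such that every cell $r$ levels below $v$ has $\bar\mu_v$-mass at most $\delta^3$. It is infinite if there is no such $r$ or if $\bar\mu(v)=0$. Let $d(y)$ be the depth of the node containing $y$. A balanced node of finite depth is *regular*. Every interval $J$ in a regular node satisfies
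$$|\nu_v(J)-\bar\mu_v(J)|=O(\delta^3). \tag{4.4}$$

**Comparing depths.** Let $m_r(y)$ be the $\bar\mu$-mass of the cell that contains $y$ and is $r$ levels below its node. Fix $y$, the grid, $\kappa\ge2$, and $r\le\delta^6r'$ with $r'\le r^*$. Then
$$\Pr_i\big[m_{r'}(y)\ge m_0(y)/\kappa\ \text{ and }\ m_r(y)<(1-\delta)m_0(y)\big]=O(\delta^5\ln\kappa). \tag{4.5}$$
To see this, take $\lfloor r'/2\rfloor$ consecutive values of $i$, and consider the largest one for which the event holds. Over the $r'$ levels below its node, the logarithm of the mass rises by at most $\ln\kappa$. Each value of $i$ for which the event holds marks $r$ consecutive ones among these levels over which it rises by at least $\delta$. A level is marked at most $r$ times, so there are at most $r\ln\kappa/\delta$ such values.

Put $r_q=\delta^{-12q}$ and $q^*=2+\log(1/\delta)$. The choice of $W$ ensures that $r_{q^*+1}\le r^*$.

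CLAIM 4.2.2. *For each integer $q$ with $0\le q\le q^*$, and slots $y,y'$ of the triple, the following events are rare, uniformly in $q$:*

1. *$d(y)>r_{q+1}$ and $m_{r_{q+1/2}}(y)<(1-\delta)m_0(y)$;*
2. *$d(y)>r_{q+1}$ and $d(y')\le r_q$.*

**Proof of Claim.** Write $r'=r_{q+1/2}$. A balanced node $v$ of depth more than $r_{q+1}$ has a cell $C$, lying $r_{q+1}$ levels below it, with $\bar\mu_v(C)>\delta^3$. Hence $\nu_v(C)\ge\delta^3/2$. Let $C'$ be the ancestor of $C$ that is $r'$ levels below $v$. If $\bar\mu_v(C')\ge1-\delta$, then the first event requires $y\notin C'$, which has $\nu_v$-mass $O(\delta)$. Otherwise every point of $C$ satisfies the event in (4.5) for the pair $(r',r_{q+1})$ and $\kappa=\delta^{-3}$. Nodes of this second kind therefore have expected $\nu$-mass $O(\delta^{-3}\cdot\delta^5\ln(1/\delta))$. This proves 1.

For 2, we first compare masses. Let $r\in\{0,r'\}$, let $\ell$ be the length of the cells $r$ levels below a node, and put $\gamma=\delta/M$ and $f(u)=\bar\mu[u-2\ell,u+2\ell]$. Consider the points $u$ for which $\bar\mu[u-\ell/2,u)$, or the mass of the length-$\ell$ cell containing $u$, is less than $\gamma f(u)$. In each half cell, these points have mass at most $2\gamma$ times that of the $2\ell$-neighborhood of the half cell. So their total $\bar\mu$-mass is $O(\gamma)$, and by (4.3) it is rare for $t_a$, $t_b$ or $t_c$ to be one of them.

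Barring rare events, (4.2) and $f(t_{y'})\ge w/2$ now give
$$m_r(y)\le f(t_y)\le\frac{L(y)+w}{\gamma}=O\Big(\frac{R(y')+w}{\gamma}\Big)=O\Big(\frac{f(t_{y'})}{\gamma}\Big)=O\Big(\frac{m_r(y')}{\gamma^2}\Big),$$
and likewise with $y$ and $y'$ exchanged. If $d(y)>r_{q+1}$, then 1 yields $m_{r'}(y')=\Omega(\gamma^4)\,m_0(y')$. Since $\ln(1/\gamma)=O(W^7)$, (4.5) shows that, again barring a rare event, $m_{r_q}(y')\ge(1-\delta)m_0(y')$. Hence $d(y')>r_q$. ■

**Comparing left and right.** From now on $\ell=W^i$. In a regular node $v$, let $L_v,R_v$ be the window masses under $\bar\mu_v$, and define
$$\psi(y)=\ln\max\{R_v(y),\delta^2\}-\ln\max\{L_v(y),\delta^2\}.$$

Under $\bar\mu_v$, the variables $L_v$ and $R_v$ have the same distribution. Indeed, let $y(u)$ be the point of quantile $u$. Up to null sets, the conditions $R_v(y(u))>s$ and $L_v(y(u+s))>s$ both say that $y(u+s)-y(u)<\ell$. Thus $\int\psi\,d\bar\mu_v=0$. Since $\psi$ has total variation $O(\delta^{-2})$ on $v$, integration by parts and (4.4) give
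$$\int\psi\,d\nu_v=O(\delta). \tag{4.6}$$

Call a slot $y$ *clean* if its node $v$ is regular and contains $[y-\ell,y+\ell)$, and $L_v(y),R_v(y)\ge\delta^2$. It is rare for a slot to lie in a regular node without being clean. The containment fails with probability $O(\delta)$, by the random offset. In each of the $1/\delta$ level-$i$ cells of $v$, the points with $R_v<\delta^2$ lie in an interval of $\bar\mu_v$-mass at most $\delta^2$, to which (4.4) applies. The same holds for $L_v$.

A clean slot has $\psi=\ln(R/L)$. It also has $R\ge\delta^2w$: for the leaders $R\ge w/2$, while $R(a)\ge\delta^2L(a)\ge\delta^2w$. So for two different clean slots, (4.2) gives
$$L(y)\le\exp(\delta)R(y'),\qquad\text{and hence}\qquad\psi(y)+\psi(y')\ge-2\delta. \tag{4.7}$$

The next claim is where having three slots matters. By (4.7) a negative value of $\psi$ must be accompanied by *two* positive ones, although by (4.6) the two signs balance on average.

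CLAIM 4.2.3. *Except with probability $O(\delta^{1/2})$, if some slot of the triple has depth at most $r_1$, then all three are clean and have $|\psi|\le\delta^{1/3}$.*

**Proof of Claim.** Let $Z_q^+$ and $Z_q^-$ be the expected sums of the positive parts and of the negative parts of $\psi$, over the slots of the triple that lie in regular nodes of depth at most $r_q$. By (4.6), $Z_q^+=Z_q^-+O(\delta)$.

If a slot is counted in $Z_q^-$, then by the two previous claims, barring a rare event, all three slots are clean and have depth at most $r_{q+1}$. By (4.7), their positive parts then sum to at least twice their negative parts, less $O(\delta)$. As $|\psi|\le2\ln(1/\delta)$, we obtain
$$2Z_q^-\ \le\ Z_{q+1}^++O(\delta\ln(1/\delta))\ =\ Z_{q+1}^-+O(\delta\ln(1/\delta)).$$
Iterating from $q=2$ to $q^*$ gives $Z_2^\pm=O(\delta\ln(1/\delta))$. Now apply Claim 4.2.2 with $q=1$ and Markov's inequality. ■

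For a triple as in this claim, (4.7) shows that the six values of $L$ and $R$ agree within a factor $1+O(\delta^{1/3})$. Since $w\le L(a)$, (4.2) gives, for any two different slots,
$$E_\mu|R^\mu(y')-L^\mu(y)|=R(y')-L(y)+2E_\mu\big(L^\mu(y)-R^\mu(y')\big)_+=O(\delta^{1/3})L(y).$$
Put $Y=R^\mu-L^\mu$. If $y,y',y''$ are the three slots in any order, then
$$Y(y)=\big(R^\mu(y)-L^\mu(y')\big)+\big(L^\mu(y')-R^\mu(y'')\big)+\big(R^\mu(y'')-L^\mu(y)\big).$$
Call an integer $y$ *flat* if $E_\mu|Y(y)|\le\delta^{1/4}\min\{L(y),R(y)\}$. We have shown that the non-flat points in regular nodes of depth at most $r_1$ have expected $\nu$-mass $O(\delta^{1/2})$.

**Uniform cells.** Call a cell $P$ of level $i+1$ *good* if it lies in a regular node $v$ of depth at most $r_1$, has $\bar\mu_v(P)\ge\delta^2$, and has at most a fraction $\delta^{1/4}$ of its $\nu$-mass on non-flat points. By Claim 4.2.1, (4.4) and Markov's inequality, the probability that $d(a)\le r_1$ but $a$ is not in a good cell is $O(\delta^{1/4})$.

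CLAIM 4.2.4. *If $P$ is good, then the probability over $\mu$ and $t$ that $t\in P$ and level $i$ is bad is $O(W^2\delta^{1/8})\,\bar\mu(P)$.*

**Proof of Claim.** Put $\eta=\delta^{1/4}\bar\mu(P)$. By (4.4), an interval in $P$ with no flat point has $\bar\mu$-mass $O(\eta)$. A flat point of $P$ has $E_\mu|Y|\le\eta$, since one of its two windows lies in $P$.

Let $y$ be the common endpoint of two adjacent children of $P$. If $y'\le y$ is the nearest flat point of $P$ on the left, then $Y(y)\ge Y(y')-2\mu[y',y)$. If there is none, then $Y(y)\ge-L^\mu(y)$ and $L(y)=O(\eta)$. The symmetric argument bounds $Y(y)$ from above, so $E_\mu|Y(y)|=O(\eta)$.

Now $Y(y)$ is the difference between the masses of the two children. Summing over the children $C$ of $P$, we obtain
$$E_\mu\sum_C|\mu(C)-\mu(P)/W|=O(W^2\eta).$$
By convexity the same bound holds for $\bar\mu$, and therefore
$$E_\mu\sum_C|\mu(C)-\rho(P)\bar\mu(C)|=O(W^2\eta).$$
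A child with $\rho(C)>(1+\delta^{1/8})\rho(P)$ has $\mu(C)$ at most $2\delta^{-1/8}$ times its term in this sum. The claim follows. ■

Finally, suppose $d(a)>r_1$. Part 1 of Claim 4.2.2 with $q=0$ shows that, barring a rare event, $\bar\mu(C_i)\ge(1-\delta)\bar\mu(C_{i+1})$. Then $\rho(C_i)\le\rho(C_{i+1})/(1-\delta)$, and level $i$ is not bad.

Thus, except with probability $O(\delta^{1/4})$, a threshold $t$ as in Lemma 4.2 either lies in a good cell or cannot make level $i$ bad. Summing Claim 4.2.4 over the good cells proves Lemma 4.2. This completes the proofs of Lemma 3.5 and Theorem 1.1. ■

## 5 Small Total Shortfall for Arbitrary Sizes

We now prove Theorem 1.2. Additive error is governed by the worst threshold, but shortfall is governed by the average one, and so we can use the second bound in Lemma 2.3. Divide all sizes by $B$.

Suppose a multiset $Z$ of positive demands is matched in decreasing order with a multiset $Z'$ of positive supplies, the shorter being padded with zeros. Then the amounts by which demands exceed their supplies sum to
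$$\int_0^\infty\big(N_Z(t)-N_{Z'}(t)\big)_+\,dt. \tag{5.1}$$

Take the plan $x$ of Observation 2.2, and decompose each pattern into *parts*. The pattern itself is a part of generation 0. To split a part, lay its slots end to end and remove a *middle slot* that contains the midpoint. The slots on each side, if there are any, form a part of the next generation. Parts inherit the weight of their pattern. Those of generation $d$ have size at most $2^{1-d}$ and total weight at most $2^d|x|$, and there are at most $n$ generations.

Apply Lemma 2.3 separately to each generation. Each part carries its own size on one line, its middle slot on a second, and the sizes of its subparts on a third. Let $Z_d$ be the resulting multiset of parts of generation $d$. The errors for this generation vanish at thresholds above $2^{1-d}$. So the integrals over $t>0$ of all the absolute errors have expected sum
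$$\sum_{d\ge0}O\big(2^{-d}\sqrt{d+\log OPT(X)}\big)=O\big(\sqrt{\log OPT(X)}\big). \tag{5.2}$$

Match the middle slots of the members of all the $Z_d$ with the items. For each $d$, match the subparts of the members of $Z_d$ with the members of $Z_{d+1}$. Before rounding, supply was at least demand at every threshold in each of these matchings. So by (5.1), the deficits in all the matchings have expected sum bounded as in (5.2).

Each member of $Z_0$ is now the root of a tree of parts, and the trees are disjoint. Put the items of each tree into one bin. The shortfall of that bin is at most the sum of the deficits in its tree. Since $|Z_0|\ge|x|-O(1)$, adding $O(1)$ empty bins brings the count to at least $|x|+1\ge OPT(X)$. Place the unused items anywhere. By Markov's inequality, an expected constant number of attempts gives total shortfall $V=O(\sqrt{\log OPT(X)})$. This proves part 1.

For part 2 we may assume that $m=OPT(X)$ is known, by trying every value. Merge bins until exactly $m$ remain, which does not increase the shortfall. Call an item *tiny* if its size is at most $1/m$. The tiny items have total size at least $\varphi m$.

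Let $j=\lceil(V+1)/\varphi\rceil$. If $j\ge m$ there is nothing to prove. Otherwise dismantle the $j$ bins that contain the most tiny volume, which releases tiny items of total size at least $V+1$. Use these greedily to complete the other bins. Each bin is overfilled in this way by less than $1/m$, so the supply suffices, and $m-j$ bins are covered. ■

Note that for lists with both exponentially large $B$ and few tiny items, our bound on the additive error is still $O(\log OPT)$. The number of move lengths in Step 3 grows with $\log B$, and the argument of Section 4 averages over all of them. Whether $o(\log OPT)$ can be achieved for every list remains open.

## References

[1] S. F. Assmann, D. S. Johnson, D. J. Kleitman, and J. Y.-T. Leung. On a dual version of the one-dimensional bin packing problem. *J. Algorithms*, 5:502–525, 1984.

[2] N. Bansal. On a generalization of iterated and randomized rounding. arXiv:1811.01597, 2018.

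[3] G. Bohus. On the discrepancy of 3 permutations. *Random Structures & Algorithms*, 1:215–220, 1990.

[4] J. Csirik, D. S. Johnson, and C. Kenyon. Better approximation algorithms for bin covering. In *Proc. 12th ACM-SIAM Symp. on Discrete Algorithms*, 2001.

[5] F. Eisenbrand, D. Pálvölgyi, and T. Rothvoss. Bin packing via discrepancy of permutations. *ACM Trans. Algorithms*, 9(3), 2013.

[6] C. Franks. A simplified disproof of Beck's three permutations conjecture and an application to root-mean-squared discrepancy. *Combin. Probab. Comput.*, 30, 2021.

[7] N. Garg and J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM J. Comput.*, 37:630–652, 2007.

[8] F. Grandoni and R. Zenklusen. Optimization with more than one budget. arXiv:1002.2147, 2010.

[9] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

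[10] R. Hoberg and T. Rothvoss. A logarithmic additive integrality gap for bin packing. In *Proc. 28th ACM-SIAM Symp. on Discrete Algorithms*, pages 2616–2625, 2017.

[11] M. Hochman. On self-similar sets with overlaps and inverse theorems for entropy. *Ann. of Math.*, 180:773–822, 2014.

[12] K. Jansen and R. Solis-Oba. An asymptotic fully polynomial time approximation scheme for bin covering. *Theoret. Comput. Sci.*, 306:543–551, 2003.

[13] N. Karmarkar and R. M. Karp. An efficient approximation scheme for the one-dimensional bin packing problem. In *Proc. 23rd Symp. on Foundations of Computer Science*, pages 312–320, 1982.

[14] D. E. Knuth. Two-way rounding. *SIAM J. Discrete Math.*, 8:281–290, 1995.

[15] A. Newman, O. Neiman, and A. Nikolov. Beck's three permutations conjecture: A counterexample and some consequences. In *Proc. 53rd Symp. on Foundations of Computer Science*, 2012.

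[16] A. Ripatti. Slot trees and the additive configuration gap in bin packing. arXiv:2612.24601, 2026.

[17] T. Rothvoss. Approximating bin packing within $O(\log OPT\cdot\log\log OPT)$ bins. In *Proc. 54th Symp. on Foundations of Computer Science*, 2013.

[18] D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Programming*, 62:461–474, 1993.
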